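# Provable Unsupervised Learning with Weight Adaptation for Partial Max-2-SAT and All Robustly Solvable CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unsupervised solvers for Partial MaxSAT (PMS) train a product distribution by policy gradient, adapt the clause weights, and round recursively with unit propagation. We prove that a solver of this kind reaches the guarantees of semidefinite programming on nearly satisfiable instances, whichever local minima training returns. It uses three product distributions and one loss function. For Partial Max-2-SAT with optimal cost $\varepsilon$, it satisfies every hard clause and violates an $O(\sqrt{\varepsilon(1+\log d)})$ fraction of the soft clauses, where $d$ bounds the number of literals that unit propagation derives from one literal. To our knowledge this bound was not known for any polynomial-time algorithm, and it matches known Unique Games hardness results. The same loss robustly solves every constraint satisfaction problem of bounded width, over any finite domain. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm robustly solves any other.

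## 1 Introduction

Learning without labels is attractive in combinatorial optimization (CO), because optimal solutions of large instances are too expensive to compute. A common approach lets a model output one probability per variable and minimizes the expected cost of a sample [2]. Ye, Chen, Gao and Wen [1] developed this approach for PMS. Their solver U-SAT combines policy gradient, recursive rounding with unit propagation, and weight adaptation, a device that comes from local search [3, 4].

Their analysis shows that a small loss gives a good solution and that training approaches a stationary point. It leaves open whether that point is any good, and with fixed weights it need not be. Join two cycles of equal length by a perfect matching, and encode an equality on each edge by two soft clauses. The formula is satisfiable. Yet giving the two cycles opposite values violates one sixth of the clauses, and this is a strict local minimum of the expected cost. In this paper we ask whether weight adaptation can provably remove such traps, and for which problems.

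Earlier guarantees fall into two categories. The first concerns learning and nonconvex optimization. The multilinear clause loss is studied in [5]. Caramanis et al. [6] obtain benign landscapes for policy gradient, using distributions that need not be efficiently samplable. Other results pass through a semidefinite program (SDP), either by simulating it with vector embeddings [7] or by factorizing it with a rank that grows with the accuracy [8].

The second category concerns *robust* algorithms, which nearly satisfy every nearly satisfiable instance [9]. If a $1-\varepsilon$ fraction of a 2-CNF formula can be satisfied, SDP rounding loses $O(\sqrt\varepsilon)$ [10]. With hard clauses it loses $O(\varepsilon\sqrt{\log n})$ [11], and a bound independent of $n$ is known for the special case of odd cycle transversal in bounded degree [12]. Barto and Kozik [13] proved that every constraint satisfaction problem (CSP) of bounded width is robustly solvable, and no other CSP is unless $\mathrm P=\mathrm{NP}$ [14]. Their algorithm and recent extensions [15] rely on the SDP. The basic linear program handles only width one [16]. Spectral methods handle Max-Cut [17] and, after reweighting, directed cuts [18].

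**Contributions.** We analyze a variant of U-SAT and obtain three results.

- **Training with weight adaptation.** At every approximate local minimum of our loss, the policies nearly satisfy the linear relaxation of the clauses. They also rarely leave a label of a near-optimal solution in a tie (Theorem 1). Perturbed gradient descent finds such a point in polynomial time (Theorem 4).
- **Decoding with hard clauses.** For Partial Max-2-SAT, recursive rounding with unit propagation returns a feasible solution of cost $O(\sqrt{\varepsilon(1+\log d)})$ (Theorem 2). This contains the bound of [10] and the odd cycle transversal bound of [12].
- **All robustly solvable CSPs.** Recursive pruning of ties robustly solves every language of bounded width, with the same loss as the SDP algorithm of [13] (Theorem 3). To our knowledge, this is the first proof of the Barto–Kozik robustness theorem without semidefinite programming.

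The number of policies is three for every accuracy and every language.

## 2 Preliminaries

Each variable $i$ has a nonempty label set $D_i$ of size at most $q$. A *literal* is a condition $x_i\in A$. A *clause* is a single literal or a disjunction of two literals on distinct variables. In a *Boolean* formula, $D_i=\{0,1\}$ and each literal selects one value.

A formula has $m\ge1$ soft clauses, possibly repeated, and a list of hard clauses. An assignment is *feasible* if it satisfies the hard clauses. Its *cost* is the fraction of soft clauses it violates. Let $\nu_i$ be the fraction of soft clauses containing $i$, so that $1\le\sum_i\nu_i\le2$. The *mass* of a set of variables is the sum of their $\nu_i$. We train only on formulas in which every variable occurs in a soft clause, so $\nu_i\ge1/m$.

A *policy* $p$ is a product distribution on assignments. Write $p(l)$ for the probability that the literal $l$ is true. The *slack* of a clause is

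$$s_C(p)=\sum_{l\in C}p(l)-1 .$$

We identify an assignment $x$ with its point mass. Then $s_C(x)\in\{-1,0,1\}$, and $x$ violates $C$ exactly when $s_C(x)=-1$.

Each clause has a base weight $\omega_C\ge0$ and a steepness $\lambda_C$. Soft clauses have $\omega_C=1/m$ and $\lambda_C=1$. Hard clauses share a steepness $\lambda\ge1$. The following assumption involves a parameter $\kappa\in(0,1]$. Our algorithms ensure that it holds whenever they train.

**Assumption 1.** *There is a feasible assignment $x^*$ of cost at most $\kappa$, and the base weights of the hard clauses sum to at most $4e^\lambda$.*

A *language* $\Gamma$ is a finite set of relations, of any arities, on a finite set $D$. It has *bounded width* if local consistency checking of some fixed level decides satisfiability of its instances. Examples are 2-SAT, Horn-3-SAT, and Unique Games over a fixed alphabet.

We write $u_\pm=\max\{\pm u,0\}$. Implicit constants depend only on $q$, or on $\Gamma$ when a language is fixed.

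## 3 Methodology

### 3.1 Model architecture

The model consists of three policies $p^1,p^2,p^3$, with $p_i^j=\operatorname{softmax}(\theta_i^j)$ and free logits $\theta$. A *pair* at $i$ consists of disjoint sets $A,B\subseteq D_i$, not both empty. For a pair, put

$$\Delta^j=p_i^j(A)-p_i^j(B),\qquad \bar\Delta=\tfrac13\sum_j\Delta^j,\qquad v_{i,A,B}=(\Delta^j-\bar\Delta)_{j=1}^3 .$$

Fix $t\in(0,1/2]$. The pair is a *tie* if $|\Delta^j|\le t$ for all $j$. For a Boolean variable, the tie $(\{0\},\{1\})$ says that no policy is confident.

### 3.2 Unsupervised training with weight adaptation

Let $\phi_C(u)=\lambda_C^{-1}\ln(1+e^{-\lambda_C(u+1)})$. The loss is

$$\mathcal L(\theta)=\sum_{j,C}\omega_C\,\phi_C\!\Big(\frac{s_C(p^j)}{\kappa}\Big)-\sum_{j,i}\nu_i\sum_{a\in D_i}\ln p_i^j(a)-\sum_i\nu_i\sum_{(A,B)}\ln\big(t^2+\|v_{i,A,B}\|^2\big).\tag{1}$$

The first term performs weight adaptation. Define

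$$w_C^j=\frac1{1+\exp\big(\lambda_C(s_C(p^j)/\kappa+1)\big)},\qquad f^j(x)=-\sum_C\omega_Cw_C^j\,s_C(x).\tag{2}$$

The gradient of the first term in $\theta^j$ is $\kappa^{-1}\mathbb E_{x\sim p^j}[f^j(x)\nabla\ln p^j(x)]$. This is the policy gradient of a weighted objective, in which a clause gains weight as its slack falls. For a Boolean clause with two literals, $-s_C(x)$ is the violation indicator at $x$ minus the violation indicator at the complement of $x$.

The second term is the log barrier used in policy gradient theory [19]. The third keeps the policies apart. Rewards for diversity between parallel runs have been used empirically [20].

We call $\theta$ *trained* if

$$\|\nabla\mathcal L(\theta)\|\le\frac1{2m}\qquad\text{and}\qquad\nabla^2\mathcal L(\theta)\succeq-\frac1{2m}I .\tag{3}$$

Every local minimum is trained. In the algorithms below, "train" means "take any trained point".

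### 3.3 Decoding with recursive rounding and unit propagation

Consider a feasible Partial Max-2-SAT instance with $M$ soft clauses. First fix every variable that has the same value in all feasible assignments, which unit propagation detects. Simplify the formula, and discard the soft clauses that are now always true or always false.

Write $a\Rightarrow b$ if unit propagation on the hard clauses derives the literal $b$ from the literal $a$, including the case $b=a$. Let $d\ge1$ bound the number of such $b$ for every $a$, and put $\lambda=1+\ln d$.

A variable is *active* if it occurs in a current soft clause. For a literal $a$ on an active variable $i(a)$, let $K(a)$ be the set of literals $b$ on other active variables with $a\Rightarrow\neg b$. The *training formula* consists of the current soft clauses and, for each $a$ and each $b\in K(a)$, a hard clause $\neg a\vee\neg b$ of base weight $\nu_{i(a)}$.

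**Algorithm 1** (recursive rounding). The input includes $\varepsilon>0$, and $c_0,c_1$ are small absolute constants. Let $m$ be the current number of soft clauses. Repeat the following steps while $m>0$ and $\kappa:=\varepsilon M/m$ satisfies $\lambda\kappa\le c_0$.

1. Train on the training formula with $t=c_1\sqrt{\kappa/\lambda}$.
2. For a policy $j$ and a threshold $z\in(0,t/2)$, call a literal $a$ *confident* if $p^j(a)>1/2+z$. Call it a *seed* if it is confident and no literal of $K(a)$ is. Let $U$ be the set of literals derived from the seeds.
3. Call a soft clause *touched* if it contains a variable of $U$, and *dropped* if it is touched but not satisfied by $U$. Among the $(j,z)$ that touch at least $m/24$ clauses, choose one that drops the fewest.
4. Set the literals of $U$ to true. Remove the touched soft clauses and the satisfied hard clauses.

Finally, extend the assignment by any solution of the remaining hard clauses.

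### 3.4 Refining by pruning ties

Now consider an instance of a language $\Gamma$ of bounded width. Replace $\Gamma$ by its core, which preserves the optimum and the width. Discard the constraints that no assignment satisfies.

For each constraint $e$, introduce a variable $y_e$ whose labels are the satisfying assignments of $e$. For each variable $i$ of $e$, let $\pi_{e,i}$ map such a label to its value at $i$. We call $(e,i)$ a *link*. For each link and each $a\in D$, create two soft clauses expressing

$$\pi_{e,i}(y_e)=a\iff x_i=a .\tag{4}$$

When a label set shrinks, its literals are restricted to it, and a removed label has probability zero.

**Algorithm 2** (recursive pruning). Given a small $\varepsilon>0$, let $\Lambda=\ln(1/\varepsilon)$ and $T=\lfloor\Lambda/(6\ln\Lambda)\rfloor$.

1. For $r=1,\dots,T$, train with $\kappa=\Lambda^{3r}\varepsilon$ and $t=\Lambda\kappa$. If the variables that have a tie have mass at most $2q/T$, go to step 2. Otherwise, at each such variable choose a tie $(A,B)$ and remove the labels in $A\cup B$. If no label would remain, keep one.
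2. For $\zeta\in[0,1)$, each variable $k$ of either kind and each $A\subseteq D_k$, put
$$h_k(A)=\big(\lfloor p_k^j(A)/t+\zeta\rfloor\big)_{j=1}^3 .$$
Keep a constraint $e$ if neither $y_e$ nor any variable of $e$ has a tie, and every link $(e,i)$ satisfies
$$h_e(\pi_{e,i}^{-1}B)=h_i(B\cap D_i)\quad\text{for all }B\subseteq D.\tag{5}$$
3. Choose the $\zeta$ that keeps the most constraints. Solve the kept constraints exactly, by fixing variables one at a time and checking local consistency.

In both algorithms, only polynomially many values of $z$ or $\zeta$ give different outcomes. If the optimum is unknown, one can try the dyadic values of $\varepsilon$ and keep the best output.

## 4 Theoretical analysis

We first describe all trained points of the loss. We then give the guarantees of the two algorithms, and finally bound the training time. The proofs are in the appendix.

### 4.1 Loss function $\mathcal L$

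**Theorem 1.** *Under Assumption 1, every trained point has the following properties.*

*(a) $\sum_{j,C}\omega_C\,(-s_C(p^j)-\kappa)_+=O(\kappa)$.*

*(b) If there are no hard clauses, the variables $i$ that have a tie $(A,B)$ with $x_i^*\in A\cup B$ have mass $O(\kappa+t^2/\kappa)$.*

*(c) If the formula is Boolean, the variables at which $(\{0\},\{1\})$ is a tie have mass $O(t+\lambda t^2/\kappa)$.*

The proof tests two directions. Moving all three policies toward $x^*$ shows that the adapted weights are small on the clauses that $x^*$ satisfies twice. Moving some policies toward $x^*$ and the others away from it then meets little curvature from the clauses, while each tie involving $x^*$ contributes large negative curvature. Building test directions from an optimum is a standard device in landscape analysis; see [8].

### 4.2 Partial Max-2-SAT

**Theorem 2.** *Suppose that some feasible assignment has cost at most $\varepsilon$. For every choice of trained points, Algorithm 1 returns a feasible assignment of cost*

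$$O\big(\sqrt{\varepsilon(1+\log d)}\big).$$

The constant is absolute. The recursion follows the pattern of Trevisan's Max-Cut algorithm [17].

### 4.3 Languages of bounded width

**Theorem 3.** *Let $\Gamma$ have bounded width, and let $\varepsilon$ be sufficiently small in terms of $\Gamma$. Suppose that some assignment violates at most an $\varepsilon$ fraction of the constraints. For every choice of trained points, Algorithm 2 violates a fraction*

$$O\!\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right).$$

By [14], the languages covered are exactly those that have a robust polynomial-time algorithm, unless $\mathrm P=\mathrm{NP}$. The proof takes from [13] the theorem on weak Prague instances and the idea of comparing sets of labels on a randomly shifted grid. In [13], orthogonal SDP vectors distinguish the sets. Here they are distinguished by pruning ties, which Theorem 1(b) shows to be safe.

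### 4.4 Convergence of gradient descent

**Theorem 4.** *From any starting point $\theta_0$, perturbed gradient descent finds a trained point with probability at least $1-\delta$. The number of iterations is polynomial in the formula size, $1/\kappa$, $1/t$, $\lambda$, $\sum_C\omega_C$, $\|\theta_0\|$ and $\log(1/\delta)$.*

Both algorithms therefore run in time polynomial in the instance size and $1/\varepsilon$, counting real arithmetic operations.

## 5 Instances modeled from CO problems

**Max-Cut.** Encode each edge by two soft clauses, as in [1]. Then $d=1$. If some cut contains a $1-\varepsilon$ fraction of the edges, Algorithm 1 finds one containing a $1-O(\sqrt\varepsilon)$ fraction. Improving the order of this loss is Unique-Games-hard [22].

**Odd cycle transversal.** Give each vertex $u$ two variables $a_u,b_u$ and the soft clause $a_u\vee b_u$. Give each edge $uu'$ the hard clauses $\neg a_u\vee\neg a_{u'}$ and $\neg b_u\vee\neg b_{u'}$. The optimal cost is the least fraction of vertices whose removal leaves a bipartite graph, and $d$ is at most the maximum degree plus one. Theorem 2 recovers the bound of Ghoshal and Louis [12], who also prove matching Unique Games hardness. The factor $\sqrt{\log d}$ is thus necessary in general.

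**Horn-3-SAT.** Theorem 3 applies. A loss of $o(1/\log(1/\varepsilon))$ is Unique-Games-hard [23], so the theorem is tight up to its $\log\log$ factor.

A proof of the Unique Games Conjecture was recently announced [24]. None of our theorems depends on it.

## 6 Conclusion

Product policies, adaptive clause weights and recursive decoding suffice to solve every robustly solvable CSP, and to reach the optimal order of loss for Partial Max-2-SAT. The guarantees hold at every local minimum.

They concern the loss (1), and we make no claim about U-SAT as implemented in [1]. Our variant counts true literals, sets the weights from the current expected slack, and couples three regularized policies. It is trained on each instance separately, and we have not tested it experimentally. We leave open whether a single policy suffices.

## A Loss function $\mathcal L$

Fix a trained point. Write $\alpha_i^j=p_i^j(x_i^*)$, $u_C^j=s_C(p^j)/\kappa$ and $s_C^*=s_C(x^*)$.

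### A.1 Weights and test curves

For one clause and one policy, $w=-\phi_C'(u)$ is the weight in (2), and $\phi_C''=\lambda_Cw(1-w)$. We use four inequalities:

$$wu_+\le e^{-\lambda_C},\qquad \phi_C''\le\lambda_Cw,\qquad \phi_C''u^2\le\lambda_C(wu_-+e^{-\lambda_C}),\qquad(-u-1)_+\le2wu_-.\tag{6}$$

For $u\ge0$ they follow from $w\le e^{-\lambda_C}e^{-u}$. For $u<0$, the third follows from $(1-w)|u|\le|u|\min\{1,e^{1-|u|}\}\le1$. The fourth holds because $w\ge1/2$ when $u\le-1$. By Assumption 1, $\sum_C\omega_Ce^{-\lambda_C}\le5$.

Given real numbers $c_i^j$, consider the curve

$$p_i^j(\tau)=p_i^j+\tau c_i^j(x_i^*-p_i^j)\tag{7}$$

for $\tau$ near $0$. Omitting indices, it is obtained by adding

$$\ln\frac{\alpha+\tau c(1-\alpha)}{\alpha(1-\tau c)}$$

to the logit of $x_i^*$. At $\tau=0$, this expression has first derivative $c/\alpha$. Its second derivative is $c^2-c^2(1-\alpha)^2/\alpha^2$, which has absolute value at most $c^2/\alpha^2$. Since $\nu_i\ge1/m$, condition (3) gives, along the curve,

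$$\mathcal L'(0)\ge-\frac12\sum_{j,i}\nu_i\frac{|c_i^j|}{\alpha_i^j},\qquad\mathcal L''(0)\ge-\sum_{j,i}\nu_i\Big(\frac{c_i^j}{\alpha_i^j}\Big)^2.\tag{8}$$

### A.2 The first-order condition

**Lemma 1.**

$$\frac1\kappa\sum_j\sum_{C:\,s_C^*=1}\omega_Cw_C^j+\sum_{j,C}\omega_Cw_C^j\,(u_C^j)_-+\sum_{j,i}\frac{\nu_i}{\alpha_i^j}=O(1).$$

*Proof.* Take every $c_i^j=1$. A clause term of (1) has derivative $-\omega_Cw_C^j(s_C^*/\kappa-u_C^j)$. A barrier term has derivative $\nu_i(|D_i|-1/\alpha_i^j)$. Each vector $v_{i,A,B}$ is multiplied by $1-\tau$, so its term has derivative at most $2\nu_i$. There are fewer than $3^q$ pairs at each variable. Hence (8) gives

$$\sum_{j,C}\omega_Cw_C^j\Big(\frac{s_C^*}\kappa-u_C^j\Big)+\frac12\sum_{j,i}\frac{\nu_i}{\alpha_i^j}\le O(1).$$

The first sum has two kinds of negative contribution. The clauses with $s_C^*=-1$ are soft and have total base weight at most $\kappa$, so their terms $\omega_Cw_C^js_C^*/\kappa$ sum to at least $-3$. The terms $-\omega_Cw_C^j(u_C^j)_+$ sum to at least $-15$ by (6). Moving both to the right side proves the lemma. □

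### A.3 The second-order condition

Let $g_i^j\in[0,1]$ be numbers of one of two kinds:

- (i) $g_i^j$ does not depend on $j$;
- (ii) the formula is Boolean and $g_i^j=\alpha_i^j$.

Let $\bar g_i$ be the average of $g_i^j$ over $j$. For a clause and for a pair, respectively, define

$$\delta_C^j=\sum_{l\in C}g_{i(l)}^j\big(x^*(l)-p^j(l)\big),\qquad b_{i,A,B}=\bar g_i(\Delta^*-\bar\Delta).$$

Here $i(l)$ is the variable of $l$, and $\Delta^*=\mathbf 1[x_i^*\in A]-\mathbf 1[x_i^*\in B]$.

**Lemma 2.**

$$\frac1{4t^2}\sum_i\nu_i\sum_{\text{ties }(A,B)}b_{i,A,B}^2\le\sum_{j,C}\omega_C\phi_C''(u_C^j)\Big(\frac{\delta_C^j}\kappa\Big)^2+(q+1)\sum_{j,i}\nu_i\Big(\frac{g_i^j}{\alpha_i^j}\Big)^2+O(1/t).$$

*Proof.* Let $\Pi\subset\mathbb R^3$ be the plane of vectors whose coordinates sum to zero. For each vector $\xi$ of an orthonormal basis of $\Pi$, take $c_i^j=\xi_jg_i^j$ in (7). We add the two resulting values of $\mathcal L''(0)$. The policies are affine in $\tau$, and $\sum_\xi\xi_j^2\le1$ for each $j$.

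The clause terms therefore contribute at most the first sum on the right. A barrier term has second derivative

$$\nu_ic^2\Big(\frac{(1-\alpha)^2}{\alpha^2}+|D_i|-1\Big)\le q\,\nu_i\frac{c^2}{\alpha^2}.$$

So the barriers contribute at most $q\sum_{j,i}\nu_i(g_i^j/\alpha_i^j)^2$.

Now fix a pair, and write $v=v_{i,A,B}$ and $b=b_{i,A,B}$. The number $\Delta^j$ moves with velocity $\xi_jb^j$, where $b^j=g_i^j(\Delta^*-\Delta^j)$. We claim that $|b^j-b|\le3\|v\|$.

In case (i), this follows from $|\Delta^j-\bar\Delta|\le\|v\|$. In case (ii), if $A$ or $B$ equals $\{0,1\}$, then $b^j=b=0$. Otherwise $\Delta^j$ is an affine function of $\alpha_i^j$ with slope $\pm1$ or $\pm2$. Thus $|g_i^j-\bar g_i|\le\|v\|$, and the claim follows.

Since $v$ is the orthogonal projection of $(\Delta^j)_j$ onto $\Pi$, it moves with velocity $b\xi+O(\|v\|)$. On the plane $\Pi$, the function $\Psi(v)=-\ln(t^2+\|v\|^2)$ satisfies

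$$\operatorname{tr}\nabla^2\Psi=-\frac{4t^2}{(t^2+\|v\|^2)^2},\qquad\|\nabla^2\Psi\|\le\frac2{t^2+\|v\|^2}.$$

As $|b|\le2$, the two second derivatives of $\Psi$ sum to

$$-\frac{4b^2t^2}{(t^2+\|v\|^2)^2}+O\Big(\frac{\|v\|+\|v\|^2}{t^2+\|v\|^2}\Big).$$

The error term is $O(1/t)$, and the main term is never positive. For a tie we have $\|v\|^2\le3t^2$, so the main term is at most $-b^2/(4t^2)$. Summing over all pairs and applying (8) proves the lemma. □

### A.4 Proof of Theorem 1

*Part (a).* This follows from Lemma 1 and the last inequality of (6).

For the other parts, set $\lambda=1$ if there are no hard clauses. Lemma 1 and (6) give

$$\sum_{j,C}\omega_C\phi_C''(u_C^j)\,(u_C^j)^2=O(\lambda),\qquad\sum_j\sum_{C:\,s_C^*\ne0}\omega_C\phi_C''(u_C^j)=O(\lambda\kappa).\tag{9}$$

In the second sum, Lemma 1 covers the clauses with $s_C^*=1$, and Assumption 1 covers those with $s_C^*=-1$.

*Part (b).* Let $F$ be the set of variables with $\min_j\alpha_i^j<\kappa$. By Lemma 1 it has mass $O(\kappa)$. Apply Lemma 2 with $g_i^j=0$ on $F$ and $g_i^j=1$ elsewhere.

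A clause that avoids $F$ has $\delta_C^j/\kappa=s_C^*/\kappa-u_C^j$. By (9), these clauses contribute $O(1/\kappa)$ to the right side. The clauses that meet $F$ have total base weight $O(\kappa)$, and they satisfy $|\delta_C^j|\le2$ and $\phi_C''\le1$. They also contribute $O(1/\kappa)$. Finally,

$$\sum_{j,i}\nu_i(g_i^j/\alpha_i^j)^2\le\kappa^{-1}\sum_{j,i}\nu_i/\alpha_i^j=O(1/\kappa).$$

If $i\notin F$ has a tie with $x_i^*\in A\cup B$, then $|\Delta^*|=1$ and $|\bar\Delta|\le1/2$, so $|b_{i,A,B}|\ge1/2$. Such variables therefore have mass $O(t^2/\kappa+t)$. Adding the mass of $F$ and using $t\le\kappa+t^2/\kappa$ proves (b).

*Part (c).* Apply Lemma 2 with $g_i^j=\alpha_i^j$, and put $\psi(y)=y(1-y)$. A literal $l$ contributes $\psi(p^j(l))$ to $\delta_C^j$ if it is true under $x^*$, and $-\psi(p^j(l))$ otherwise. In particular, $|\delta_C^j|\le1$.

Suppose $s_C^*=0$. If $C=l\vee l'$ with $l$ true under $x^*$, then

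$$|\delta_C^j|=\big|\psi(p^j(l))-\psi(1-p^j(l'))\big|\le|s_C(p^j)|,$$

because $\psi(y)=\psi(1-y)$ and $\psi$ is 1-Lipschitz on $[0,1]$. If $C$ is a single literal $l$, then $|\delta_C^j|\le1-p^j(l)=|s_C(p^j)|$.

By (9), the right side in Lemma 2 is therefore $O(\lambda/\kappa+1/t)$. If $(\{0\},\{1\})$ is a tie at $i$, then $\bar g_i\ge1/4$ and $|b_{i,\{0\},\{1\}}|\ge1/8$. This proves (c). □

## B Proof of Theorem 2

The initial simplification gives up at most $\varepsilon M$ soft clauses, since every feasible assignment violates them. Afterwards, every hard clause has two literals, and no literal $a$ satisfies $a\Rightarrow\neg a$.

**Feasibility.** Suppose that $U$ contains a literal and its negation. By contraposition, there are seeds $a,b$ with $a\Rightarrow\neg b$. We have $b\ne a$ by the previous paragraph, and $b\ne\neg a$ because both are confident. So $b\in K(a)$, contradicting the definition of a seed.

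Thus $U$ is consistent and closed under propagation, and it satisfies every hard clause that contains one of its variables. The remaining hard clauses are a subset of the previous ones. The properties above and the bound $d$ therefore persist, and the final assignment is feasible.

**Assumption 1 holds in each round.** The remaining soft clauses are also unchanged. So the restriction of an optimal assignment satisfies the remaining hard clauses and their consequences, and it violates at most $\varepsilon M=\kappa m$ soft clauses. The hard base weights of the training formula sum to at most $4d\le4e^\lambda$.

**One round.** By Theorem 1(c), the variables with the tie $(\{0\},\{1\})$ have mass $O(c_1)$. Choose $c_1$ so that this is at most $1/2$. Then for some $j$, the variables with $|p_i^j(1)-1/2|>t/2$ have mass at least $1/6$. Fix this $j$, and define

$$y(a)=p^j(a)-\tfrac12,\qquad X(a)=\max\big(\{0\}\cup\{y(a)+y(b):b\in K(a)\}\big).$$

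The hard clause $\neg a\vee\neg b$ has slack $-y(a)-y(b)$, and

$$X(a)\le\kappa+\sum_{b\in K(a)}(y(a)+y(b)-\kappa)_+ .$$

Hence Theorem 1(a) gives

$$\sum_a\nu_{i(a)}X(a)=O(\kappa),\qquad\frac1m\sum_{C\text{ soft}}(-s_C(p^j))_+=O(\kappa).\tag{10}$$

We first count the touched clauses. A literal $a$ with $y(a)>t/2$ is a seed for every $z\in(0,t/2)$, unless $X(a)>t/2$. By (10), the exceptions have mass $O(\kappa/t)=O(\sqrt{c_0}/c_1)$. Choose $c_0$ so that this is at most $1/12$. The variables of the seeds then have mass at least $1/12$. Each clause has at most two variables, so at least $m/24$ clauses are touched, for every $z$.

We next count the dropped clauses. A dropped clause $C$ has a literal $a$ with $b\Rightarrow\neg a$ for some seed $b$. Then $b=\neg a$ or $b\in K(a)$. In both cases,

$$z<y(b)\le X(a)-y(a).$$

There are three possibilities.

- $C$ is the single literal $a$. Then $z<X(a)+(-s_C(p^j))_+$.
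- $C=a\vee a'$ and $a'$ is not confident. Then $y(a')\le z<X(a)-y(a)$. This interval has length at most $X(a)+(-s_C(p^j))_+$, because $s_C(p^j)=y(a)+y(a')$.
- $C=a\vee a'$ and $a'$ is confident but not a seed. Then $z<X(a')$.

So the thresholds that drop $C$ have measure $O\big((-s_C(p^j))_++\sum_{a\in C}X(a)\big)$. By (10), for a uniform $z\in(0,t/2)$ the expected number of dropped clauses is

$$O(m\kappa/t)=O\big(\sqrt{\lambda\varepsilon Mm}\big).$$

The choice in step 3 drops no more than this.

**All rounds.** We may assume $\lambda\varepsilon\le1$, since otherwise the bound is trivial. Each round multiplies $m$ by at most $23/24$, so the dropped clauses total $O(M\sqrt{\lambda\varepsilon})$. When the loop ends, at most $\lambda\varepsilon M/c_0=O(M\sqrt{\lambda\varepsilon})$ soft clauses remain. Apart from these and the clauses given up at the start, every soft clause is satisfied. □

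## C Proof of Theorem 3

### C.1 Weak Prague instances

Consider a binary instance with a nonempty set $P_k$ for each variable $k$, and one relation $P_{kk'}\subseteq P_k\times P_{k'}$ on each of some pairs of variables. The relation $P_{k'k}$ is the inverse of $P_{kk'}$. For $A\subseteq P_k$ and a walk $W$ starting at $k$, let $A+W$ be the image of $A$ under the relations along $W$. The instance is a *weak Prague instance* if the following conditions hold.

- (P1) Each $P_{kk'}$ projects onto $P_k$ and onto $P_{k'}$.
- (P2) For a closed walk $W$, if $A+W=A$, then $A+W^{-1}=A$.
- (P3) For closed walks $W,W'$ at the same variable, if $A+W+W'=A$, then $A+W=A$.

We use the following result of Barto and Kozik [13].

**Fact.** *Let $\mathbf A$ be a finite idempotent algebra that generates a congruence meet-semidistributive variety. Take a weak Prague instance whose sets lie in $\mathbf A$, and close its relations under the operations of $\mathbf A$. The resulting instance has a solution.*

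The idempotent polymorphisms of a core language of bounded width form such an algebra [25]. Each finite power of that algebra is then one too.

### C.2 The pruning rounds

We claim that Assumption 1 holds in every round. An optimal assignment of the original instance extends to the variables $y_e$ with cost $O(\varepsilon)$ on the clauses (4). This is at most $\Lambda^3\varepsilon$ for small $\varepsilon$.

Suppose that $x^*$ has cost at most $\kappa$ in some round. By the choice of $T$, we have $\kappa\le\sqrt\varepsilon$ and $t\le1/2$. By Theorem 1(b), the variables that lose their label $x_i^*$ have mass $O(\Lambda^2\kappa)$. Give each of them any remaining label. The new assignment has cost $O(\Lambda^2\kappa)\le\Lambda^3\kappa$, which proves the claim.

A variable with a tie has at least two labels, because $t<1$. Pruning removes at least one of them. The sum $\sum_k\nu_k|D_k|$ starts at no more than $2q$, and each pruning round lowers it by more than $2q/T$. So the algorithm reaches step 2 within $T$ rounds.

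### C.3 Few constraints are discarded

Each constraint has between $1$ and $O(1)$ clauses. Ties therefore discard an $O(1/T)$ fraction of the constraints.

The two clauses (4) have slacks $\pm\big(p_i^j(a)-p_e^j(\pi_{e,i}^{-1}a)\big)$. By Theorem 1(a), the quantity

$$E_{e,i}=\sum_j\sum_{a\in D}\big|p_i^j(a)-p_e^j(\pi_{e,i}^{-1}a)\big|$$

has average $O(\kappa)$ over the links. For a uniform $\zeta$, the integers $\lfloor y+\zeta\rfloor$ and $\lfloor y'+\zeta\rfloor$ differ with probability at most $|y-y'|$. So (5) fails at a link with probability at most $2^{|D|}E_{e,i}/t$. The best $\zeta$ thus discards a fraction

$$O(1/T+\kappa/t)=O(\ln\Lambda/\Lambda).$$

### C.4 The kept constraints are satisfiable

Consider the kept constraints together with their variables and links. Order $\mathbb Z^3$ coordinatewise. Each $h_k$ is monotone under inclusion, and $h_k(\emptyset)=0$.

Each $h_k$ is also injective. Indeed, if $A\ne A'$, then $(A\setminus A',A'\setminus A)$ is not a tie. Hence $|p_k^j(A)-p_k^j(A')|>t$ for some $j$, and the $j$th coordinates of $h_k(A)$ and $h_k(A')$ differ.

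Fix a link and write $\pi=\pi_{e,i}$. By (5) for singletons and by injectivity, $\pi^{-1}(a)$ is nonempty exactly when $a\in D_i$. So $\pi$ maps $D_e$ onto $D_i$. Take the graphs of these maps as the relations of a binary instance. It satisfies (P1).

Now follow a set along a walk.

- A step from $i$ to $e$ sends $B$ to $\pi^{-1}B$. It preserves $h$ by (5), and the reverse step returns $B$.
- A step from $e$ to $i$ sends $A$ to $\pi A$, and $h_i(\pi A)=h_e(\pi^{-1}\pi A)\ge h_e(A)$. If equality holds, injectivity gives $\pi^{-1}\pi A=A$, so the reverse step returns $A$.

Thus $h$ never decreases along a walk. If a closed walk returns $A$ to itself, then $h$ is constant along it. Every step can then be reversed, which gives (P2). If $A+W+W'=A$, then $A+W$ and $A$ have the same value of $h$ at the same variable. They are equal by injectivity, which gives (P3).

Let $\mathbf A$ be the algebra of idempotent polymorphisms of the core, and let $R$ be the largest arity in $\Gamma$. Regard all labels as elements of $\mathbf A^R$, padding shorter tuples by repeating their last entry. For a link $(e,i)$, the relation

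$$\{(\sigma,\pi_{e,i}(\sigma)):\sigma\text{ satisfies }e\}$$

is closed under the operations of $\mathbf A^R$, and it contains the relation of our weak Prague instance. By the Fact, some assignment satisfies all these relations. Its values on the original variables satisfy every kept constraint.

Since $\Gamma$ has bounded width, step 3 finds such an assignment in polynomial time. Together with Section C.3, this proves the theorem. □

## D Convergence analysis

Jin et al. [21] prove the following. Suppose that a function on $\mathbb R^N$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and that its initial value exceeds its infimum by at most $G$. Let $\eta\le L_1^2/L_2$. With probability at least $1-\delta$, perturbed gradient descent returns a point with gradient norm at most $\eta$ and smallest Hessian eigenvalue at least $-\sqrt{L_2\eta}$. It uses

$$O\Big(\frac{L_1G}{\eta^2}\log^4\frac{NL_1G}{\eta^2\delta}\Big)$$

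iterations.

*Proof of Theorem 4.* The softmax and its logarithm have bounded derivatives of orders one to three. The corresponding derivatives of $s\mapsto\phi_C(s/\kappa)$ and of $\Psi$ are bounded by polynomials in $\lambda/\kappa$ and $1/t$. Hence $\mathcal L$ has global constants $L_1=L_2\ge1$ that are polynomial in the stated parameters.

The first two terms of (1) are nonnegative, and the third is at least $-O(1)$. The value $\mathcal L(\theta_0)$ is polynomially bounded, so $G$ is too. Taking $\eta=1/(4m^2L_2)$ gives (3). □
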